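# Conditionally optimal approximation of knapsack features based on inclusionwise maximal solutions

Claude

*Autonomous unpublished manuscript*

## Abstract

Jooken, Leyman and De Causmaecker describe a 0-1 knapsack instance with $n$ items and capacity $c$ by statistics of its inclusionwise maximal solutions (IMSs). They compute these features in $O(nc)$ time and ask whether approximation can make them cheaper when $c$ is large. We determine the best possible accuracy for the mean and the variance of the total weight, assuming that circuit satisfiability cannot be solved exponentially faster than by exhaustive search.

Let $\theta\ge1$ and $k=\lfloor\theta\rfloor$. In time $n^\theta\,\mathrm{polylog}(nc)$, the mean can be estimated within $\varepsilon c$ for every $\varepsilon>1/(2k+4)$, and the variance within $\varepsilon c^2$ for every $\varepsilon>1/(8(k+2)^2)$. Under the assumption, no $\varepsilon$ below these thresholds is possible. We also find the threshold for the average of any continuous function of the unused fraction of the capacity. The mean has a polynomial time approximation scheme, but no efficient one unless FPT = W[P], although the minimum and the maximum weight have fully polynomial schemes.

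## 1. Introduction

An instance of the 0-1 knapsack problem consists of a capacity $c$ and $n$ items with weights $w_i$ and profits $p_i$. It asks for

$$\max\Big\{\sum_{i=1}^n p_ix_i \;:\; \sum_{i=1}^n w_ix_i\le c,\ \mathbf x\in\{0,1\}^n\Big\}.$$

All data are positive integers, with $c\ge w_1\ge\dots\ge w_n$ and $\sum_i w_i>c$. We identify a solution with its set of items. The profits play no role below.

**Definition 1.** A feasible solution is an *inclusionwise maximal solution* (IMS) if adding any further item makes it infeasible. The set of IMSs is denoted by $X$. The *relative slack* of $\mathbf x\in X$ is
$$s(\mathbf x)=1-\frac1c\sum_i w_ix_i\in[0,1).$$

Jooken et al. (2022) proposed five counting-based features as indicators of instance hardness: $|X|$, and the minimum, maximum, mean and variance $\sigma^2$ of the total weight over $X$. Their dynamic program needs $O(nc)$ operations, and their experiments leave out instances with $c>10^8$. As further work, they suggest algorithms that cope better with large capacities and algorithms that only approximate the features.

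The minimum and the maximum were already known to have fully polynomial time approximation schemes (FPTASs). We show that the mean and the variance behave very differently.

We study the normalized variance $V=\sigma^2/c^2$, which is the variance of $s(\mathbf x)$ over $X$. For any continuous $f:[0,1]\to\mathbb R$ we also study the average

$$A_f=\frac1{|X|}\sum_{\mathbf x\in X}f(s(\mathbf x)).$$

For $f(s)=s$, the mean total weight is $c(1-A_f)$. Other choices give higher moments or smoothed bins of the weight histogram. For an integer $k\ge1$, define the thresholds

$$\varepsilon_k(A_f)=\frac12\max_{0\le s\le 1/(k+2)}|f(s)-f(0)|,\qquad \varepsilon_k(V)=\frac1{8(k+2)^2}.$$

The notation $\tilde O$ hides factors polynomial in $\log(nc)$. Its constants may depend on fixed quantities such as $f$, $k$ and the error. Our lower bounds are unconditional reductions, and they are tight under the following assumption.

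**Circuit hypothesis.** There is no $\delta>0$ such that satisfiability of Boolean circuits with $m$ inputs and size $L$ can be decided in time $2^{(1-\delta)m}L^{O(1)}$.

Our contributions are the following:

1. For $F=A_f$ or $F=V$, we estimate $F$ with any fixed additive error above $\varepsilon_k(F)$ in deterministic time $\tilde O(n^k)$ (Theorem 1).
2. Under the circuit hypothesis, no error below $\varepsilon_k(F)$ is possible in time $\tilde O(n^\theta)$ for any $\theta<k+1$ (Theorem 3). For example, quadratic time suffices to estimate the mean within $0.13c$, whereas $0.12c$ needs essentially cubic time.
3. The mean and the variance have polynomial time approximation schemes with errors $\varepsilon c$ and $\varepsilon c^2$. They have no efficient scheme unless FPT = W[P], and no fully polynomial scheme unless P = NP (Corollary 2).

Section 2 reviews related work. Section 3 gives the algorithms and Section 4 the lower bounds. Section 5 concludes.

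## 2. Related work

Earlier work on IMSs mostly concerns optimization. The maximum weight of an IMS is the subset sum optimum, which has an FPTAS (Ibarra and Kim, 1975). The minimum weight is the optimum of a lazy bureaucrat problem, which also has an FPTAS (Gourvès et al., 2013). A minimum-cost IMS can be found in $O(nc)$ time (Furini et al., 2017), but Ciccarelli et al. (2026) recently proved that its cost is NP-hard to approximate, even within exponential factors. For the mean and the variance over $X$, we know of no earlier approximation scheme or bound on the achievable accuracy.

A second line of work concerns all feasible solutions. These can be sampled in polynomial time (Dyer, 2003) and counted by an FPTAS (Štefankovič et al., 2012; Gawrychowski et al., 2018). Their mean weight is therefore easy to estimate, so the hardness proved here is caused by maximality.

The use of parameterized complexity to exclude efficient approximation schemes is due to Bazgan and to Cesati and Trevisan (1997). Kulik and Shachnai (2010) and Doron-Arad et al. (2024) obtained such lower bounds for multidimensional knapsack. Our bounds concern a single constraint and give the exact exponent of $n$. They do not assume the Exponential Time Hypothesis, of which a refutation has recently been claimed (as noted by Dhar et al., 2026). The circuit hypothesis concerns arbitrary circuits and is not known to imply it.

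We borrow the following ideas.

- Classifying IMSs by their lightest excluded item is the basis of Furini et al. (2017) and of Lemma 1 in Jooken et al. (2022).
- Listing IMSs in polynomial time per solution goes back to Lawler et al. (1980).
- Thinning cumulative counts inside a divide-and-conquer procedure is used by Gawrychowski et al. (2018).
- Karloff and Ruzzo (1989) evaluated circuits with superincreasing weights to prove P-completeness.
- Gai and Zhang (2008) and Ciccarelli et al. (2026) used many tiny items to magnify the effect of an exact fit.

The key point in our reduction is that a knapsack instance can test all $2^m$ inputs of an unsatisfiable circuit while having only $O(L2^m)$ IMSs.

## 3. Algorithms for approximating the features

Table 1 summarizes the situation for the weight features.

**Table 1.** Approximability of the weight features, with $k=\lfloor\theta\rfloor$. The lower bounds on the error assume the circuit hypothesis.

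| Feature | Infimum of the errors possible in time $\tilde O(n^\theta)$ | Obtained from |
|---|---|---|
| Mean total weight | $c/(2k+4)$ | Theorems 1 and 3 |
| $\sigma^2$ | $c^2/(8(k+2)^2)$ | Theorems 1 and 3 |
| $A_f$ | $\varepsilon_k(A_f)$ | Theorems 1 and 3 |

### 3.1. Enumeration with a cut-off

Let $R_j=\sum_{i=j}^n w_i$ and $R_{n+1}=0$. For a set $S$ of items, let $r(S)=c-\sum_{i\in S}w_i$.

A solution whose last excluded item is $j$ has the form $S\cup\{j+1,\dots,n\}$ with $S\subseteq\{1,\dots,j-1\}$. Its unused capacity is $r(S)-R_{j+1}$. Since $j$ is a lightest excluded item, this solution is an IMS if and only if

$$R_{j+1}\le r(S)<R_j. \tag{1}$$

**Lemma 1.** *Given $K$, one can either list the total weights of all IMSs, with multiplicities, or certify that $|X|>K$, using $O(n+K\log n)$ arithmetic operations.*

*Proof.* Let $i(S)$ be the largest index in $S$, with $i(\emptyset)=0$. Call $S$ *open* if $0\le r(S)<R_{i(S)+1}$. For an open set, exactly one $j=j(S)$ satisfies (1), and $j(S)>i(S)$. Conversely, (1) with $j>i(S)$ implies that $S$ is open. Hence the open sets are in bijection with the IMSs.

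The empty set is open. Deleting the last item $i$ from a nonempty open set $S$ leaves an open set, because $r(S)+w_i<R_i$. So the open sets form a tree.

The children of $S$ are the sets $S\cup\{i\}$ with $i(S)<i\le j(S)$ and $w_i\le r(S)$. These indices form an interval, and both the interval and $j(S)$ are found by binary search. We run a depth-first search and stop if it reaches $K+1$ nodes. ∎

**Lemma 2.** *At most $(n+1)^k$ IMSs have relative slack at least $1/(k+2)$.*

*Proof.* By maximality, such an IMS contains every item of weight at most $c/(k+2)$. It contains at most $k$ other items, since $k+1$ of them would leave less than $c/(k+2)$ unused. These other items determine the IMS. ∎

### 3.2. Solutions that contain all light items

Fix an integer $q\ge2$. Call an item *heavy* if its weight exceeds $c/q$, and *light* otherwise. A feasible solution has fewer than $q$ heavy items.

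Let $Y$ be the set of IMSs that contain all light items. Every IMS outside $Y$ has relative slack below $1/q$. For $0\le t<q$, let $Y_t$ consist of the members of $Y$ with relative slack in $[t/q,(t+1)/q)$.

**Lemma 3.** *For fixed $q$ and $\gamma>0$, all numbers $|Y_t|$ can be estimated within $\gamma|Y|$ in deterministic time $\tilde O(n)$.*

*Proof.* An IMS lies in $Y$ exactly when its last excluded item $j$ is heavy. This item must satisfy $R_{j+1}\le c$, which leaves at most $q$ choices for $j$.

For such a $j$ and $\tau\le c-R_{j+1}$, let $C_j(\tau)$ be the number of subsets of $\{1,\dots,j-1\}$ of weight at most $\tau$. By (1), the members of $Y_t$ with last excluded item $j$ correspond to the subsets whose weight lies in a known interval. Thus $|Y_t|$ is a sum of at most $q$ differences $C_j(\tau)-C_j(\tau')$.

Every subset counted by $C_j(\tau)$ fits together with all light items, so it is contained in a member of $Y$. Each member of $Y$ has at most $2^q$ subsets of heavy items. Therefore $C_j(\tau)\le2^q|Y|$, and it suffices to compute each $C_j$ with relative error $\gamma/(q2^{q+1})$.

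Split $\{1,\dots,j-1\}$ recursively into halves. For every block and every $l<q$, store a list of weights with positive integer multiplicities that approximates the weights of the $l$-element subsets of the block. The lists for single items and for $l=0$ are exact. Any other list is obtained by convolving the lists of the two halves for all $l_1+l_2=l$, adding the results, and thinning.

To thin a list with cumulative count function $C$, scan it by increasing weight. Keep the first weight, and then each weight at which $C$ exceeds $1+\rho$ times its value at the last kept weight. Choose the new multiplicities so that $C$ is unchanged at the kept weights. This lowers $C$ by a factor of at most $1+\rho$ everywhere. Since $C\le n^q$, it leaves $O(q\rho^{-1}\log n)$ entries.

If two cumulative functions are lowered by factors of at most $\lambda_1$ and $\lambda_2$, then that of their convolution is lowered by a factor of at most $\lambda_1\lambda_2$. By induction, the factor for cardinality $l$ at height $d$ is at most $(1+\rho)^{ld}$. So a suitable $\rho=\Theta(1/\log n)$ gives the required accuracy.

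Summing the cumulative functions at the root over $l<q$ now estimates $C_j$. There are $O(n)$ blocks, and each takes polylogarithmic time. ∎

### 3.3. The approximation algorithm

**Theorem 1.** *Let $F$ be $V$, or $A_f$ for a fixed continuous $f$. Fix an integer $k\ge1$ and $\varepsilon>\varepsilon_k(F)$. Then $F$ can be estimated with additive error at most $\varepsilon$ in deterministic time $\tilde O(n^k)$.*

*Proof.* Put $a=1/(k+2)$ and fix a small $\eta>0$. Apply Lemma 1 with $K=\lceil(n+1)^k/\eta\rceil$. If the enumeration does not finish, then by Lemma 2,

$$\text{at most a fraction }\eta\text{ of the IMSs have }s(\mathbf x)\ge a. \tag{2}$$

*The variance.* If the enumeration finishes, we compute $V$ exactly. Otherwise (2) gives
$$0\le V\le\frac1{|X|}\sum_{\mathbf x\in X}\Big(s(\mathbf x)-\frac a2\Big)^2\le \frac{a^2}4+\eta.$$
We output $a^2/8$, with error at most $\varepsilon_k(V)+\eta$.

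*Averages.* We may assume $f(0)=0$. By uniform continuity, there are a multiple $q$ of $k+2$ and rationals $f_0=0,f_1,\dots,f_{q-1}$ such that $|f(s)-f_t|\le\eta$ on $[t/q,(t+1)/q)$. All IMSs outside $Y$ fall in the interval with $t=0$. Hence $A_f$ is within $\eta$ of
$$\Phi=\sum_{t<q} f_t\frac{|Y_t|}{|X|}.$$
If the enumeration finishes, we output $\Phi$. Otherwise let
$$z=\sum_{t<aq}f_t\frac{|Y_t|}{|Y|},\qquad \lambda=\frac{|Y|}{|X|},$$
with $z=0$ if $Y$ is empty. By (2), $\Phi=\lambda z+O(\eta)$. Also $|z|\le2\varepsilon_k(A_f)+\eta$.

Since $|Y|=\sum_t|Y_t|$, Lemma 3 with a small enough $\gamma$ gives an estimate $\hat z$ with $|\hat z-z|\le\eta$. We output $\hat z/2$. For every $\lambda\in[0,1]$ we have $|\lambda z-z/2|\le|z|/2$, so the error is at most $\varepsilon_k(A_f)+O(\eta)$.

The constants in $O(\eta)$ depend only on $f$. In both cases, a small enough $\eta$ makes the error at most $\varepsilon$. ∎

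When the enumeration is cut off, the algorithm simply guesses $\lambda=1/2$. The next section shows that, under the circuit hypothesis, the resulting error cannot be avoided.

## 4. Matching lower bounds

### 4.1. Simulating a circuit with few inclusionwise maximal solutions

At the cost of a constant factor in size, we assume that circuits have the following form. The wires are numbered $1,\dots,L$. Wires $1,\dots,m$ are the inputs, with $m\ge1$, and each of them feeds some gate. Each wire $j>m$ is a NAND gate applied to two earlier wires, which may coincide. An input assignment is *satisfying* if wire $L$ takes the value $0$.

**Theorem 2.** *Consider a circuit with $Z$ satisfying assignments and an integer $h\ge1$. In time polynomial in $L$ and $h$, one can construct a knapsack instance with $2L-m+2h$ items and $\log c=O(L+\log h)$ such that*
$$Z\binom{2h}{h}\le|X|\le Z\binom{2h}{h}+2L\,2^m.$$

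*Proof.* For each gate $j$ put $b_j=(2h+1)8^{L-j}$. Let $\nu_{ij}\in\{0,1,2\}$ be the number of times wire $i$ is an argument of gate $j$, and put $d_i=\sum_j\nu_{ij}b_j$. The instance has the following items:

- for each input $i$, a *main item* of weight $d_i$;
- for each gate $j<L$, a main item of weight $2b_j+d_j$;
- for gate $L$, a main item of weight $2b_L+h$;
- for each gate $j$, an *auxiliary item* of weight $b_j$;
- $2h$ items of weight $1$.

The capacity is $c=3\sum_{j>m}b_j+h$. Every item fits on its own, and the total weight exceeds $c$.

*Step 1: each gate item outweighs all later items.* Order the non-input items by increasing gate number, with each main item just before its auxiliary item and the unit items last.

For a gate $j$ we have $\sum_{j'>j}b_{j'}=(b_j-b_L)/7$, so $d_j<b_j$. Also $h<b_L$. Thus the two items of gate $j$ together weigh less than $4b_j$. The items after them weigh at most
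$$\tfrac47(b_j-b_L)+2h<b_j.$$
So the auxiliary item of gate $j$ outweighs all later items together. The main item weighs at least $2b_j$ and has the same property.

*Step 2: correct evaluations.* Fix an input assignment and let $v_i$ be the value of wire $i$. If gate $j$ has arguments $i$ and $i'$, there is a unique $y_j\in\{0,1\}$ with
$$2v_j+y_j+v_i+v_{i'}=3.$$
Indeed, for $v_i+v_{i'}=0,1,2$ the pair $(v_j,y_j)$ is $(1,1),(1,0),(0,1)$, respectively.

Let $E$ consist of the main items with $v_i=1$ and the auxiliary items with $y_j=1$. Collecting the coefficient of each $b_j$ shows that $E$ weighs $3\sum_jb_j+hv_L$. So $E$ leaves unused capacity $h$ if the assignment is satisfying, and $0$ otherwise. The number of IMSs that agree with $E$ on all main and auxiliary items is therefore $\binom{2h}{h}$ in the first case and $1$ in the second.

*Step 3: incorrect evaluations.* Consider an IMS that agrees with $E$ on the input items but not on all gate items. Let $u$ be the first gate item on which they differ.

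Suppose that the IMS contains $u$ and $E$ does not. By Step 1, $u$ outweighs the later items of $E$ together with all $2h$ unit items. The IMS then weighs more than the weight of $E$ plus $2h$, which exceeds $c$. This is impossible.

Hence $E$ contains $u$ and the IMS does not. By Step 1, all later items fit in the space left by $u$. Maximality forces the IMS to contain all of them. The IMS is thus determined by the input assignment and by $u$.

There are at most $2(L-m)2^m$ IMSs of this kind. The non-satisfying assignments contribute at most $2^m$ more in Step 2, and $2(L-m)+1\le2L$. ∎

As a control example, take one input feeding both arguments of one gate, and $h=1$. The weights are $6,7,3,1,1$ and $c=10$. The satisfying assignment gives $\{6,3,1\}$ in two ways, and the other assignment gives $\{7,3\}$. The remaining IMSs are $\{6,1,1\}$, $\{7,1,1\}$ and $\{3,1,1\}$, all of the form found in Step 3.

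Theorem 2 already limits what can be learned about the feature $|X|$.

**Corollary 1.** *Fix $\gamma,\delta\in(0,1)$. Given an instance and an integer $K$, it is NP-hard to distinguish $|X|\le K$ from $|X|\ge2^{(1-\gamma)n}K$. Under the circuit hypothesis, this cannot be done in time $K^{1-\delta}(n+\log c)^{O(1)}$.*

*Proof.* Take $K=2L2^m\le4^L$ and $h=CL$ for a large integer constant $C$. An unsatisfiable circuit gives $|X|\le K$. Since $2h\le n\le2L+2h$, a satisfiable circuit gives
$$\frac{|X|}{K}\ge\frac{4^{h-L}}{2h+1}\ge\frac{2^{n-4L}}{n+1}\ge2^{(1-\gamma)n}.$$
The stated running time would be $2^{(1-\delta)m}L^{O(1)}$. ∎

### 4.2. Hiding the circuit in an easy instance

From now on, $1/\eta$ is an integer that is at least $2$.

**Lemma 4.** *From two instances $I$ and $J$ one can construct an instance $I\oplus J$, with one extra item, whose IMSs correspond bijectively to the disjoint union of $X(I)$ and $X(J)$. The IMSs from $I$ keep their relative slack up to an error of $\eta$. The IMSs from $J$ get relative slack at most $\eta$.*

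*Proof.* Let $c_I$ and $c_J$ be the capacities, let $T>c_J$ be the total weight of $J$, and put $M=T/\eta$. Multiply the weights of $I$ by $M$ and keep those of $J$. Set $c=Mc_I+T$, and add a *switch item* of weight $c-c_J$.

With the switch item, the remaining capacity is $c_J<M$. No item of $I$ fits, so we obtain exactly the IMSs of $J$. Their relative slack is at most $c_J/c\le\eta$.

Without the switch item, the chosen items of $I$ have original weight at most $c_I$, because $T<M$. All items of $J$ then fit, so an IMS contains them all. The switch item cannot be added, because $T>c_J$. We therefore obtain exactly the IMSs of $I$. Their relative slack is multiplied by $1-T/c\in[1-\eta,1]$. ∎

**Lemma 5.** *Consider a circuit, an integer $\ell\ge1$ and a rational $s_0=u/v$ with $0<s_0<1/(\ell+1)$. Put*
$$N=\big\lceil\ell\,(2L2^m/\eta)^{1/\ell}\big\rceil.$$
*For some $P$ polynomial in $L$, $\ell$, $\log v$ and $\log(1/\eta)$, one can construct in time $NP$ two instances $I_1$ and $I_2$, each with at most $2N+P$ items and $\log c\le P$, with the following properties.*

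1. *If the circuit is unsatisfiable, then all but a fraction $\eta$ of the IMSs of $I_1$ have relative slack within $\eta$ of $s_0$. After discarding at most a fraction $\eta$ of the IMSs of $I_2$, the rest split into two equal halves, with relative slack within $2\eta$ of $s_0$ and of $0$, respectively.*
2. *If the circuit is satisfiable, then in both instances all but a fraction $2\eta$ of the IMSs have relative slack at most $\eta$.*

*Proof.* Note that $N>\ell$. Let $I$ have $N$ items of weight $v-u$ and capacity $\ell v$. Any $\ell$ items leave unused capacity $\ell u$, which is less than $v-u$. So $I$ has
$$D=\binom N\ell\ge(N/\ell)^\ell\ge2L2^m/\eta$$
IMSs, all with relative slack $s_0$. Let $I_0$ have $N$ unit items and capacity $\ell$. It also has $D$ IMSs.

Let $J$ be the instance of Theorem 2 with $h=\lceil\log_2(D/\eta)\rceil$, and put
$$I_1=I\oplus J,\qquad I_2=(I\oplus I_0)\oplus J.$$
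The size bounds follow from $D\le N^\ell$.

If the circuit is unsatisfiable, then $|X(J)|\le2L2^m\le\eta D$. If it is satisfiable, then $|X(J)|\ge\binom{2h}h\ge2^h\ge D/\eta$. Both properties now follow from Lemma 4. ∎

As $\eta\to0$, the features of these instances approach the following values, uniformly over all circuits:

| | Unsatisfiable | Satisfiable |
|---|---|---|
| $A_f(I_1)$ | $f(s_0)$ | $f(0)$ |
| $V(I_2)$ | $s_0^2/4$ | $0$ |

For $V$ and for $f(s)=s$, the deviation from these values is $O(\eta)$ with an absolute constant. This holds because the first two moments of the relative slack each deviate by $O(\eta)$.

### 4.3. Optimality of the thresholds

**Theorem 3.** *Let $F$ be $V$, or $A_f$ for a fixed continuous $f$. Let $\theta\ge1$, $k=\lfloor\theta\rfloor$ and $0\le\varepsilon<\varepsilon_k(F)$. Suppose that $F$ can be estimated with additive error $\varepsilon$ in time $\tilde O(n^\theta)$. Then circuit satisfiability can be decided in time*
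$$2^{\theta m/(k+1)}L^{O(1)},$$
*so the circuit hypothesis fails. A randomized estimator gives a randomized algorithm with the same success probability.*

*Proof.* By continuity and the definition of $\varepsilon_k(F)$, there is a rational $s_0\in(0,1/(k+2))$ with $|f(s_0)-f(0)|>2\varepsilon$ if $F=A_f$, or with $s_0^2/4>2\varepsilon$ if $F=V$.

Apply Lemma 5 with $\ell=k+1$, using $I_1$ for $A_f$ and $I_2$ for $V$. For a small enough constant $\eta$, the values of $F$ in the satisfiable and unsatisfiable cases lie in two fixed intervals more than $2\varepsilon$ apart. One call to the estimator therefore decides satisfiability.

The instance has $n\le2^{m/(k+1)}L^{O(1)}$ items and $\log(nc)\le L^{O(1)}$. Building it and running the estimator takes the stated time. Finally, $\theta/(k+1)<1$. ∎

The same construction excludes faster approximation schemes under weaker assumptions. Below, an *$\varepsilon$-estimate* has error at most $\varepsilon c$ for the mean total weight, and at most $\varepsilon c^2$ for $\sigma^2$.

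**Corollary 2.** *The following statements hold for the mean total weight and for $\sigma^2$.*

1. *For every fixed $\varepsilon>0$, an $\varepsilon$-estimate can be computed in polynomial time.*
2. *If this can be done in time $g(\varepsilon)(n+\log c)^{O(1)}$ for a computable $g$, then FPT = W[P].*
3. *If this can be done in time $(n+\log c+1/\varepsilon)^{O(1)}$, then P = NP.*

*Proof.* Part 1 follows from Theorem 1, since both thresholds tend to $0$ as $k$ grows.

For the other parts, apply Lemma 5 with $s_0=1/(\ell+2)$. Choose $\eta=\Theta(s_0^2)$ so small that the deviations from the tabulated values are at most $s_0^2/32$. For both features, the two cases then differ by at least $3s_0^2/16$. An $\varepsilon$-estimate with $\varepsilon=s_0^2/16$ decides satisfiability.

For part 3, take $\ell=m$. Then $N$, $P$ and $1/\varepsilon$ are polynomial in $L$.

For part 2, we use that the following problem is W[P]-complete with parameter $\ell$: does a given circuit have a satisfying assignment with exactly $\ell$ ones? As in Abrahamson et al. (1995), encode the positions of the ones in binary and add gates that decode them and check that they are distinct. This gives an equivalent satisfiability instance of polynomial size $L$ with $m\le\ell\lceil\log_2L\rceil$ inputs. Then $2^{m/\ell}\le2L$, so $N$ and $P$ are polynomial in $L$ and $\ell$. The error $\varepsilon$ depends only on $\ell$. The assumed algorithm would therefore solve the problem in fixed-parameter time. ∎

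### 4.4. Discussion

For the mean total weight, Corollary 2 also holds with relative errors. A relative error $\varepsilon$ implies an additive error of at most $\varepsilon c$, so the lower bounds carry over. Conversely, if the enumeration finishes, the mean is known exactly. Otherwise (2), with $\eta\le1/6$, shows that the mean is at least $c/2$, so an additive error $\varepsilon c$ is a relative error of at most $2\varepsilon$.

The proofs locate the difficulty in a single number. Lemma 3 estimates the slack distribution on $Y$ to any fixed accuracy in nearly linear time, and the IMSs outside $Y$ are nearly full. Only the share $\lambda=|Y|/|X|$ is hard to find. If every item weighs at least a fixed fraction of $c$, then $\lambda=1$ for large $q$, and every fixed accuracy is possible in time $\tilde O(n)$.

The lower bounds are worst-case statements about large capacities. They are consistent with the $O(nc)$ algorithm of Jooken et al. (2022), and they do not exclude good heuristics for particular benchmark sets. The capacities need not be exponential, however: for circuits of size polynomial in $m$, the instances in Theorem 3 have $\log c$ polylogarithmic in $n$.

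## 5. Conclusions and further work

We determined, under the circuit hypothesis, how accurately the mean and the variance of the weights of IMSs can be estimated in time $\tilde O(n^\theta)$ for every $\theta\ge1$. The same was done for all continuous averages of the relative slack. The best accuracy depends only on $\lfloor\theta\rfloor$. For the mean and the variance, it is approached by listing IMSs up to a cut-off and returning a fixed normalized value when the cut-off is exceeded.

Three questions remain open. We have not decided whether an error exactly equal to $\varepsilon_k(F)$ is attainable in time $\tilde O(n^k)$. Other nonlinear statistics may require a description of the slack distributions that can occur with a given number of IMSs. Finally, it would be useful to know whether $\lambda$ can be estimated quickly for the instance generators used in practice.
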